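# Minimax tests for gene and environment interactions that no link function can remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a gene and environment (G×E) interaction is present depends on the link function, which is rarely known. We test the hypothesis that *some* increasing link makes the genetic and environmental effects additive. The setting is a marker with three genotypes whose mean curves, as functions of an environmental index, are increasing, separated, overlapping in range, and of known smoothness $r\ge 5/2$. We construct a test that keeps its level uniformly over all links. We also determine the minimax $L_2$ separation rate on a range of polynomially shrinking neighborhoods of any additive model with a smooth link. Up to logarithmic factors in the second term, the rate is $n^{-2r/(4r+1)}+(nq)^{-r/(2r+1)}$. Here $q$ is the smallest denominator of a fraction whose distance from the dominance ratio is at most of the order of the neighborhood radius. For almost every dominance ratio, the rate is therefore the same as with a known link. For a rational ratio, including the case of no dominance, testing is as hard as estimating the curves, up to logarithms. The cause is mode locking of a circle map defined by the three curves.

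## 1. Introduction

G×E interactions are reported as departures from additivity, and additivity depends on the scale. Effects that add on the probit scale, for instance, interact on the logistic scale. An interaction is called *removable* if a monotone change of scale makes it disappear, and *essential* otherwise (Tukey, 1949; Scheffé, 1959; Berrington de González and Cox, 2007). Only an essential interaction is evidence against every additive explanation of the mean response.

Ma and Xu (2014) freed the shape of the interaction from parametric assumptions. For one marker and no further covariates, their model is
$$
g\{E(Y\mid X,G)\}=m_0(U)+m_1(U)Z_1+m_2(U)Z_2,\qquad U=X^T\beta ,
$$
where $X$ holds the environmental factors, $Z_1,Z_2$ are the additive and dominance codes of the genotype $G\in\{0,1,2\}$, and $g$ is a known link. Since $(1,Z_1,Z_2)$ spans all functions of $G$, the model says that
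$$
E(Y\mid X,G)=\mu_G(U) \tag{1}
$$
for three unknown curves, whatever $g$ is. The hypothesis examined by their score test, that $m_1$ and $m_2$ are constant, does depend on $g$. A rejection may thus mean only that the link was wrong. In this paper we test the hypothesis
$$
g\{\mu_k(u)\}=m(u)+c_k,\quad k=0,1,2,\quad\text{for some continuous, strictly increasing } g, \tag{2}
$$
with $g$, $m$ and the constants $c_k$ all unknown.

Earlier work has approached this question from several sides. Satagopan and Elston (2013) assessed removability within a parametric family of links. Sverdlov and Thompson (2018) gave structural conditions for an additive scale to exist, and Sadowski et al. (2026) derived a sign diagnostic for convex transformations. Horowitz and Mammen (2007) estimated additive models with an unknown link and continuous covariates, taking additivity as given. Lewbel et al. (2015) tested transformation models, which restrict the whole distribution of a continuous response. In measurement theory, additivity of two continuously varying factors is characterized by the Thomsen condition (Krantz et al., 1971). Gonzales (2000) showed that cancellation conditions of every order are needed when only one factor varies continuously, which is our situation. We are not aware of any minimax theory for testing (2).

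We consider curves that do not cross, so that effect reversal cannot settle the question. Label the genotypes so that $\mu_0<\mu_1<\mu_2$. Under (2), the *dominance ratio*
$$
\rho=(c_1-c_0)/(c_2-c_0)
$$
turns out not to depend on the link used. When the heterozygote lies in the middle, $\rho=1/2$ means no dominance. For curves of smoothness $r$, the benchmarks are the testing rate $n^{-2r/(4r+1)}$ (Ingster, 1993) and the slower estimation rate $n^{-r/(2r+1)}$ (Stone, 1982). For increasing curves with overlapping ranges and $r\ge5/2$, we prove the following.

1. There are exactly two kinds of essential interaction. The first violates the Thomsen condition. The second satisfies it, but defines a circle map that has periodic orbits and is not conjugate to a rotation.
2. A single test is valid over all links, and is minimax on suitable shrinking neighborhoods of every additive model with a smooth link. Its rate is $n^{-2r/(4r+1)}+(nq)^{-r/(2r+1)}$, where $q$ is the smallest denominator of a fraction near $\rho$. The upper and lower bounds differ by a factor $\log^2n$ in the second term and by a constant in the meaning of "near".
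3. For almost every $\rho$ the local rate is exactly $n^{-2r/(4r+1)}$, which could not be improved even if the link were known. For rational $\rho$, and globally, the rate is $n^{-r/(2r+1)}$ up to logarithms. Every exponent in between occurs for some $\rho$, along a subsequence of sample sizes.

In these results the null curves are allowed a larger Hölder norm than the alternative curves, by a fixed factor.

Several of our tools come from elsewhere. Mode locking goes back to Arnold (1961). D'Haultfœuille and Février (2015) used Denjoy's theorem for identification with discrete instruments, and Johnstone and Raimondo (2004) found Diophantine rates in boxcar deconvolution. Our lower bound uses the moment matching method of Lepski et al. (1999), together with the discovery of Juditsky and Nemirovski (2002) that testing positivity of a function is almost as hard as estimating it. The new step is a quantitative description of the set of removable curves, which reveals a positivity problem inside it.

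Section 2 describes the removable curves and estimates two contrasts that measure departure from them. Section 3 gives the test and the minimax rates. Section 4 contains examples and Section 5 a discussion. Regularity conditions and proofs are in Appendix A.

## 2. Estimation method

Let $(U_i,G_i,Y_i)$, $1\le i\le n$, be a random sample from model (1). We study the curves on $[0,1]$ and treat $U$ as observed. An estimated index is covered in Section 3. The norm of a triple $\mu=(\mu_0,\mu_1,\mu_2)$ is the largest norm of its components, and $C^r$ denotes the Hölder space. Throughout, $r\ge5/2$ is fixed.

Let $\mathcal F(L)$ be the set of triples with
$$
\|\mu\|_{C^r}\le L,\qquad \min\{\mu_0',\ \mu_1',\ \mu_2',\ \mu_1-\mu_0,\ \mu_2-\mu_1\}\ge 1/L,\qquad \mu_0(1)-\mu_2(0)\ge 1/L .
$$
The last inequality says that the environment can more than compensate for the genotype. A triple is *removable* if it satisfies (2). We always normalize $(c_0,c_1,c_2)=(0,\rho,1)$.

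By a *circle map* we mean an increasing homeomorphism $\varphi$ of $\mathbb R$ with $\varphi(t+1)=\varphi(t)+1$. Its rotation number is $\operatorname{rot}(\varphi)=\lim_j\varphi^j(t)/j$, where $\varphi^j$ is the $j$th iterate.

**Theorem 1.** *Every $\mu\in\mathcal F(L)$ can be written as*
$$
\mu_0=h(m),\qquad \mu_1=h\{\varphi(m)\},\qquad \mu_2=h(m+1), \tag{3}
$$
*where $h,m,\varphi$ are $C^r$ functions with positive derivatives and $m$ maps $[0,1]$ onto $[0,M]$ for some $M>1$. The triple is removable if and only if both of the following hold:*

*(a) $\varphi(t+1)=\varphi(t)+1$ on $[0,M-1]$, so that $\varphi$ extends to a circle map;*

*(b) $\operatorname{rot}(\varphi)$ is irrational, or it equals $p/q$ and $\varphi^q(t)=t+p$ for all $t$.*

*In that case $\rho=\operatorname{rot}(\varphi)$ for every link satisfying (2).*

**Remark.** Condition (a) is the Thomsen condition. Condition (b) fails in a stable way when $\varphi^q(t)-t-p$ takes both signs. The map is then called *mode locked*, and all nearby circle maps are mode locked too.

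To make Theorem 1 quantitative, we expand around smooth additive models. Fix $\Lambda\ge2$ and put $\kappa=1/\Lambda$. Let $\mathcal B$ be the set of *regular* triples $\bar\mu_k=h(m+c_k)$, where

- $m$ maps $[0,1]$ onto $[0,M]$, with $M\ge1+\kappa$, $m'\ge\kappa$ and $\|m\|_{C^r}\le\Lambda$;
- $h:\mathbb R\to\mathbb R$ has $|h(0)|\le\Lambda$, $h'\ge\kappa$ and $\|h'\|_{C^{r-1}}\le\Lambda$;
- $\kappa\le\rho\le1-\kappa$.

Only the values of $h$ near $[0,M+1]$ matter, so all the usual links are included for $\Lambda$ large. Fix $L$ sufficiently large in terms of $(r,\Lambda)$, and then $L_0\ge L$ sufficiently large in terms of $(r,\Lambda,L)$. The null hypothesis and the distance from it are
$$
\mathcal H_0=\{\mu\in\mathcal F(L_0):\mu\text{ is removable}\},\qquad d(\mu)=\inf_{\nu\in\mathcal H_0}\|\mu-\nu\|_2 .
$$
No smoothness is imposed on the links in $\mathcal H_0$. Alternatives are taken from $\mathcal F(L)$.

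**Two contrasts.** Take a base $\bar\mu\in\mathcal B$ with parameters $(h,m,\rho)$. Describe a triple $\mu$ by its residuals $e=e(\mu)$, defined as
$$
e_k(t)=h^{-1}[\mu_k\{m^{-1}(t)\}]-t-c_k,\qquad t\in[0,M].
$$
The *Thomsen contrast* is the function on $[0,M-1]$ given by
$$
Se(t)=\{e_2(t)-e_0(t+1)\}+\{e_1(t+1)-e_2(t+\rho)\}+\{e_0(t+\rho)-e_1(t)\}.
$$

For the second contrast, fix a smooth $\chi$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Fix also a smooth $\zeta$ supported in $(0,1+\kappa)$ with $\sum_{j\in\mathbb Z}\zeta(t+j)=1$. Reading a product as zero wherever its cutoff vanishes, put
$$
\begin{aligned}
a(t)&=\sum_{j\ge1}\{\chi\cdot(e_2-e_0)\}(t-j)-\sum_{j\ge0}\{(1-\chi)(e_2-e_0)\}(t+j), && t\in[0,M+1],\\
v(t)&=e_1(t)-e_0(t)-a(t+\rho)+a(t), && t\in[0,M],\\
\tilde v(t)&=\sum_{j\in\mathbb Z}(\zeta v)(t+j), && t\in\mathbb R .
\end{aligned}
$$
Telescoping gives
$$
a(t+1)-a(t)=e_2(t)-e_0(t),\qquad v(t+1)-v(t)=Se(t). \tag{4}
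$$
Thus $a$ is a first-order change of link that makes the two outer curves parallel. What remains in the middle curve is $v$, and $\tilde v$ is a periodic version of it.

All fractions $p/q$ below are in lowest terms and lie in $(0,1)$. The *locking contrast* and its *depth* are
$$
W_{p/q}e(t)=\rho-\frac pq+\frac1q\sum_{j=0}^{q-1}\tilde v\Big(t+\frac jq\Big),\qquad 
D_{p/q}=\Big[\min\Big\{\max_tW_{p/q}e(t),\,-\min_tW_{p/q}e(t)\Big\}\Big]_+ .
$$
The depth is positive exactly when $W_{p/q}e$ changes sign. In particular,
$$
D_{p/q}>0\quad\text{implies}\quad|\rho-p/q|\le\|\tilde v\|_\infty . \tag{5}
$$

Below, $c$ and $C$ denote positive constants that depend only on $r,\Lambda,L,L_0$, the constant in Conditions (C1) and (C2), and the level $\alpha$.

**Theorem 2.** *Let $\bar\mu\in\mathcal B$ have ratio $\rho$, and suppose that $\|\mu-\bar\mu\|_\infty\le\omega$, where $0<\omega\le c$.*

*(i) If $\mu\in\mathcal H_0$ has ratio $\rho_*$, then*
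$$
|\rho_*-\rho|\le C\omega,\qquad \|Se\|_\infty\le C\omega^{2-1/r},\qquad D_{p/q}\le Cq\,\omega^{2-1/r}\ \text{ whenever }q\omega\le c .
$$

*(ii) If $\mu\in\mathcal F(L)$, then for every $Q\ge1$,*
$$
d(\mu)\le C\Big\{\|Se\|_2+\max_{p/q:\,q\le Q}D_{p/q}+Q\,\omega^{2-1/r}+Q^{-2}\omega^{1-2/r}\Big\}.
$$

**Remark.** Part (i) is uniform over all links, however irregular. Together, the two parts show that removability amounts locally to one linear equation and a family of sign constraints.

**Estimation of the contrasts.** Put
$$
\varepsilon_n=n^{-\frac{2r}{4r+1}},\quad \delta_n(q)=\Big(\frac{\log n}{nq}\Big)^{\frac r{2r+1}},\quad \eta_n=\delta_n(1),\quad \bar\omega_n=\varepsilon_n^{\frac{3r}{5r-4}},\quad Q_n=\bar\omega_n^{-\frac{r+1}{3r}} .
$$
Then
$$
Q_n\bar\omega_n^{2-1/r}=Q_n^{-2}\bar\omega_n^{1-2/r}=\varepsilon_n,\qquad Q_n\bar\omega_n\to0,\qquad \varepsilon_n\ll\eta_n\ll\bar\omega_n . \tag{6}
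$$
The last relation is equivalent to $8r^2-17r-4>0$, which holds for $r\ge5/2$.

Split the sample into three parts of nearly equal size. A *$J$-cell fit* is the least squares fit, separately for each genotype, of a piecewise polynomial of degree $\lfloor r\rfloor$ on $J$ equal cells. It is set to zero if it is not unique. The pilot estimator $\tilde\mu$ is the $\lceil\eta_n^{-1/r}\rceil$-cell fit of $Y$ on $U$ from the first part.

Given a base, form the working data
$$
t_i=m(U_i),\qquad Y_i^*=\{Y_i-h(t_i+c_{G_i})\}/h'(t_i+c_{G_i}).
$$
Let $\hat e^{(2)}$ and $\hat e^{(3)}$ be the $\lceil\varepsilon_n^{-1/r}\rceil$-cell fits of $Y^*$ on $t$ from the second and third parts, and put
$$
T_n=\int_0^{M-1}S\hat e^{(2)}(t)\,S\hat e^{(3)}(t)\,dt .
$$
For $q\le Q_n$, let $\hat e_{(q)}$ be the fit from the second part with $J_q=\lceil\{\varepsilon_n+\delta_n(q)\}^{-1/r}\rceil$ cells. Let $\hat D_{p/q}$ be the depth of $W_{p/q}\hat e_{(q)}$, with the maximum and minimum taken over $t\in\{1/n,2/n,\dots,1\}$.

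Conditions (C1) and (C2) in Appendix A ask for design densities bounded above and below and for sub-exponential errors. The design density and the variance function may be unknown and need not be smooth.

**Theorem 3.** *Fix $\alpha\in(0,1/2)$. Under (C1) and (C2), the following hold for all $n\ge C$ and $\mu\in\mathcal F(L_0)$.*

*(i) With probability at least $1-\alpha/2$, $\|\tilde\mu-\mu\|_\infty\le C_1\eta_n$, where $C_1$ is a constant.*

*(ii) For each fixed base with $\|\mu-\bar\mu\|_\infty\le3\bar\omega_n$, with probability at least $1-\alpha/2$,*
$$
\big|T_n-\|Se\|_2^2\big|\le C\varepsilon_n(\|Se\|_2+\varepsilon_n)
$$
*and $|\hat D_{p/q}-D_{p/q}|\le C\{\varepsilon_n+\delta_n(q)\}$ for all fractions with $q\le Q_n$.*

## 3. Hypothesis tests

**1. A test valid for every link.** The test has three steps, with sufficiently large constants $C_2$ and $C_3$.

*Step 1.* Reject if $\tilde\mu$ is farther than $C_1\eta_n$ from $\mathcal H_0$ in the supremum norm.

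*Step 2.* Otherwise let $\Delta=\inf_{\nu\in\mathcal B}\|\tilde\mu-\nu\|_\infty$. Accept if $\Delta>2\bar\omega_n$. If $\Delta\le2\bar\omega_n$, take as base the first member of a fixed dense sequence in $\mathcal B$ that is within $\Delta+\eta_n$ of $\tilde\mu$.

*Step 3.* With this base, reject if $T_n>C_2\varepsilon_n^2$, or if $\hat D_{p/q}>C_3\{\varepsilon_n+\delta_n(q)\}$ for some fraction with $q\le Q_n$. Otherwise accept.

Let $q(\rho,x)$ be the smallest denominator of a fraction within distance $x$ of $\rho$.

**Theorem 4.** *Fix $\alpha\in(0,1/2)$. Under (C1) and (C2), the following hold for all $n\ge C$.*

*(i) (level) The test rejects with probability at most $\alpha$ at every $\mu\in\mathcal H_0$.*

*(ii) (global power) It rejects with probability at least $1-\alpha$ at every $\mu\in\mathcal F(L)$ with $d(\mu)\ge C\eta_n$.*

*(iii) (local power) Let $\mu^0\in\mathcal B$ have ratio $\rho$, and let $\eta_n\le\omega\le\bar\omega_n$. The test rejects with probability at least $1-\alpha$ at every $\mu\in\mathcal F(L)$ with $\|\mu-\mu^0\|_\infty\le\omega$ and*
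$$
d(\mu)\ge C\big[\varepsilon_n+\delta_n\{q(\rho,C\omega)\}\big].
$$

The test does not use $\mu^0$, $\rho$ or $\omega$.

**Remark (estimated index).** Condition (C2) allows an error of order $\varepsilon_n$ in the conditional mean, and this covers an unknown $\beta$. Suppose that $X$ is bounded, the $\mu_k$ are Lipschitz on $\mathbb R$, the errors in (1) are sub-exponential, and $(X^Tb,G)$ satisfies (C1) for all $b$ near $\beta$. Compute $\hat\beta$ from a separate part of the sample. On the event $\|\hat\beta-\beta\|\le\varepsilon_n$, both conditions hold given $\hat\beta$, with $U=X^T\hat\beta$. Theorem 4 then holds with $\alpha$ increased by the probability of the complementary event. Since $n^{-1/2}\ll\varepsilon_n$, this probability vanishes wherever $\hat\beta$ is root-$n$ consistent. Theorem 1 of Ma and Xu (2014) supplies such an estimator under their conditions.

**2. Optimality.** For the lower bound, fix any law of $(U,G)$ on $[0,1]\times\{0,1,2\}$ that satisfies (C1). Let $Y$ given $(U,G)$ be normal with unit variance, Bernoulli, or Poisson, with mean $\mu_G(U)$. Error probabilities are taken over triples with values in the mean space of the family.

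The *local minimax rate* $R_n(\mu^0,\omega)$ is the infimum of those $x$ for which some test has level $\alpha$ on $\mathcal H_0$ and power $1-\alpha$ on
$$
\{\mu\in\mathcal F(L):\ \|\mu-\mu^0\|_\infty\le\omega,\ d(\mu)\ge x\}.
$$
The *global minimax rate* $R_n$ is defined in the same way, without the restriction on $\|\mu-\mu^0\|_\infty$.

**Theorem 5.** *Fix $\alpha\in(0,1/2)$ and one of the three families. Let $\mu^0\in\mathcal B$ have ratio $\rho$ and values in the mean space, at distance at least $\kappa$ from its boundary. For all $n\ge C$ and $\eta_n\le\omega\le\bar\omega_n$,*
$$
c\Big[\varepsilon_n+\frac{\delta_n\{q(\rho,c\omega)\}}{\log^2n}\Big]\ \le\ R_n(\mu^0,\omega)\ \le\ C\big[\varepsilon_n+\delta_n\{q(\rho,C\omega)\}\big].
$$
*The lower bound $c\varepsilon_n$ holds even if the level is required only at $\mu^0$.*

The irrationality exponent $\tau$ of an irrational $\rho$ is the supremum of those $s$ for which $|\rho-p/q|<q^{-s}$ has infinitely many solutions. It equals 2 for almost every $\rho$, and it takes every value in $[2,\infty]$.

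**Corollary 1.** *In the setting of Theorem 5, fix $\mu^0$ and let $\eta_n\le\omega_n\le\bar\omega_n$. Implied constants may now depend on $\rho$.*

*(i) If $\rho$ is irrational with $\tau\le4$, and hence for almost every $\rho$, then $R_n(\mu^0,\omega_n)\asymp n^{-2r/(4r+1)}$.*

*(ii) If $\rho$ is rational, then $\eta_n/\log^2n\lesssim R_n(\mu^0,\omega_n)\lesssim\eta_n$. The global rate $R_n$ satisfies the same bounds.*

*(iii) If $\rho$ is irrational and $\omega_n=n^{-\gamma+o(1)}$, then*
$$
\limsup_{n\to\infty}\frac{\log R_n(\mu^0,\omega_n)}{\log n}=-\min\Big\{\frac{2r}{4r+1},\ \frac r{2r+1}\Big(1+\frac\gamma\tau\Big)\Big\}.
$$

**Remark.** At a given $n$, exact rationality is irrelevant: Theorem 5 gives the slow rate for every $\rho$ within $c\omega$ of $1/2$. On the other hand, $\delta_n(q)>\varepsilon_n$ only when $q<n^{1/(4r+1)}\log n$. The ratios at which the second term of the upper bound dominates therefore have total length at most $C\omega n^{2/(4r+1)}\log^2n$, which tends to zero.

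**Remark.** The slow rate does not come from nondifferentiable links. The null triples in the proof may be given any irrational rotation number in a certain interval, and we can choose one with $\tau=2$. A $C^{5/2}$ circle diffeomorphism with such a rotation number is $C^1$ conjugate to a rotation (Khanin and Teplinsky, 2009). So the lower bound persists if the level is required only for continuously differentiable links.

## 4. Examples

**Example 1 (a scale artifact).** Let $Y$ be binary with $\mu_k(u)=\Phi(3u-2+c_k)$. The function $\operatorname{logit}\Phi(t+1)-\operatorname{logit}\Phi(t)$ is analytic and unbounded, so it is not constant on any interval. The logistic hypothesis of no interaction is therefore false. The triple is removable, however, and the test of Section 3 keeps its level.

**Example 2 (an interaction of the second kind).** Take a regular base and replace its middle curve by
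$$
\mu_1=h\{m+\rho+\lambda\sin(4\pi m)\},
$$
with $\lambda>0$ small. The curves do not cross and $Se=0$, so the Thomsen contrast sees nothing.

If $\rho=1/2$, then $W_{1/2}e(t)=\lambda\sin4\pi t$. The argument around (A.6) below gives $d(\mu)\asymp\lambda$, so the interaction is essential at first order.

If $\rho\ne1/2$, then all depths vanish for small $\lambda$. Theorem 2(ii) with $Q=\lambda^{-(r+1)/(3r)}$ gives $d(\mu)\le C\lambda^{(5r-4)/(3r)}=o(\lambda)$. The same perturbation is now removable to first order.

## 5. Discussion

For three increasing, separated and overlapping curves, one can test whether an interaction survives every change of scale without specifying a link. Near a smooth additive model, this usually costs nothing in the rate. The exceptions are dominance ratios near simple fractions, which include the common working assumption of no dominance. There the removable curves form a cone of sign constraints, and no test improves on estimation by more than logarithmic factors.

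The results have limits. The smoothness and the class constants are treated as known, and the genetic effects are bounded away from zero. A gap of $\log^2n$ remains in the second term of the rate. Steps 1 and 2 search over function classes, and we have not studied their computation or a practical calibration of the thresholds. Further covariates, nonmonotone environmental effects and more than three genotype classes are not covered. The last of these leads to several commuting circle maps.

## Appendix A. Conditions and proofs

Observations with $U\notin[0,1]$ are discarded. For a constant $\Lambda_1$ we assume the following.

**(C1)** On $[0,1]\times\{0,1,2\}$, the pair $(U,G)$ has a density between $1/\Lambda_1$ and $\Lambda_1$.

**(C2)** On that set, $|E(Y\mid U,G)-\mu_G(U)|\le\Lambda_1\varepsilon_n$, and $z=Y-E(Y\mid U,G)$ satisfies $E(e^{|z|/\Lambda_1}\mid U,G)\le2$.

We use three classical facts about circle maps (de Melo and van Strien, 1993, Chapter I).

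- The rotation number is continuous in the supremum norm and lies between the minimum and the maximum of $\varphi(t)-t$.
- It equals $p/q$ if and only if $\varphi^q(t)=t+p$ for some $t$.
- (Denjoy's theorem.) If $\varphi$ is a $C^2$ diffeomorphism with irrational rotation number, then $\Gamma\circ\varphi=\Gamma+\operatorname{rot}(\varphi)$ for some circle map $\Gamma$.

We also use the standard interpolation inequalities: if $\|f\|_{C^r}\le C$, then
$$
\|f^{(j)}\|_\infty\le C\|f\|_\infty^{1-j/r}\quad(j=1,2),\qquad \|f\|_\infty\le C\|f\|_2^{2r/(2r+1)} . \tag{A.1}
$$

For a base $\bar\mu$ and a function $f$ on $[0,M]$, write
$$
\mu[f]=\big(\bar\mu_0,\ h\{m+\rho+f(m)\},\ \bar\mu_2\big).
$$
We take $L$ so large that $\mu[f]\in\mathcal F(L/2)$ for all bases and all $f$ with $\|f\|_{C^r}\le\kappa/2$. In particular, $\mathcal B\subset\mathcal F(L/2)$. The requirement on $L_0$ appears in Section A.3.

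### A.1. Proof of Theorem 1

Let $P=\mu_2\circ\mu_0^{-1}$ on $[y_0,y_1]=\mu_0([0,1])$, and extend it slightly as a $C^r$ diffeomorphism. Then $P(y)\ge y+1/L$ on $[y_0,y_1]$ and $P(y_0)<y_1$.

Choose an increasing $C^r$ diffeomorphism $g$ of $[y_0,P(y_0)]$ onto $[0,1]$ that equals $y-y_0$ near $y_0$ and $1+P^{-1}(y)-y_0$ near $P(y_0)$. The rule $g\circ P=g+1$ extends it, in finitely many steps, to a $C^r$ diffeomorphism on $[y_0,P(y_1)]$. Then (3) holds with $h=g^{-1}$, $m=g\circ\mu_0$ and $\varphi=g\circ\mu_1\circ m^{-1}$. Moreover $M=g(y_1)>1$ and $t<\varphi(t)<t+1$.

A link $g_*$ satisfies (2) exactly when $\Gamma=g_*\circ h$ satisfies
$$
\Gamma(t+1)=\Gamma(t)+1,\qquad \Gamma\{\varphi(t)\}=\Gamma(t)+\rho,\qquad t\in[0,M].
$$
If it does, then for $t\le M-1$ both $\Gamma\{\varphi(t+1)\}$ and $\Gamma\{\varphi(t)+1\}$ equal $\Gamma(t)+1+\rho$. This gives (a). Extended as circle maps, $\Gamma$ conjugates $\varphi$ to translation by $\rho$, which gives (b) and $\rho=\operatorname{rot}(\varphi)$.

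Conversely, assume (a) and (b). In the irrational case Denjoy's theorem provides $\Gamma$. In the rational case take $\Gamma=q^{-1}\sum_{j=0}^{q-1}\varphi^j$. ∎

### A.2. Proof of Theorem 2(i)

Put $\xi=\omega^{2-1/r}$. We have $\|e\|_\infty\le C\omega$ and $\|e\|_{C^r}\le C$. The linear maps from $e$ to $a$, $v$, $\tilde v$ and $Se$ are bounded in $L_2$, $L_\infty$ and $C^r$. By (A.1),
$$
\|f^{(j)}\|_\infty\le C\omega^{1-j/r},\qquad j=0,1,2,\quad f\in\{e_k,a,v,\tilde v\}. \tag{A.2}
$$
So changing the argument of any of these functions by $O(\omega)$ changes its value by $O(\xi)$.

Also, $v(t)-\tilde v(t)=\sum_j\zeta(t+j)\{v(t)-v(t+j)\}$. By (4), on $[0,M]$,
$$
\|v-\tilde v\|_s\le C\|Se\|_s,\qquad s=2,\infty . \tag{A.3}
$$
These bounds do not use removability.

Extend $a$ and $v$ continuously to $\mathbb R$ by constants. For small $\omega$, $K(y)=y-a(y)$ is an increasing homeomorphism. The functions $\sigma_k(t)=K\{t+c_k+e_k(t)\}$ are continuous and strictly increasing. By (4) and (A.2),
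$$
\sigma_0(t)=t+O(\omega),\qquad \sigma_1(t)-\sigma_0(t)=\rho+v(t)+O(\xi),\qquad \sigma_2(t)-\sigma_0(t)=1+O(\xi).
$$
Define $A=\sigma_1\circ\sigma_0^{-1}$ and $B=\sigma_2\circ\sigma_0^{-1}$ on $I=\sigma_0([0,M])\supset[C\omega,M-C\omega]$. Then
$$
A(s)=s+\rho+v(s)+O(\xi),\qquad B(s)=s+1+O(\xi). \tag{A.4}
$$
Let $g_*$ be a link for $\mu$. The function $\Gamma=g_*\circ h\circ K^{-1}$ is continuous and strictly increasing on $[\sigma_0(0),\sigma_2(M)]$, and on $I$ it satisfies exactly
$$
\Gamma\circ A=\Gamma+\rho_*,\qquad \Gamma\circ B=\Gamma+1 . \tag{A.5}
$$

*The Thomsen contrast.* For $s\in[C\omega,M-1-C\omega]$, the points $s$, $A(s)$ and $B(s)$ lie in $I$. By (A.5), $A\{B(s)\}=B\{A(s)\}$. Then (A.4) gives $v(s+1)-v(s)=O(\xi)$, and (A.2) extends this to $[0,M-1]$. Hence $\|Se\|_\infty\le C\xi$, and $\|v-\tilde v\|_\infty\le C\xi$ by (A.3).

*The ratio.* Start from $s_0\in V=[\kappa/2,1+\kappa/2)$. Put $s_{j+1}=A(s_j)$ if $A(s_j)<1+\kappa/2$, and $s_{j+1}=B^{-1}\{A(s_j)\}$ otherwise. By (A.4), the sequence is well defined and stays in $[\kappa/4,1+\kappa/2)$. If $B^{-1}$ is used $k_N$ times in $N$ steps, then
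$$
s_N-s_0=N\rho-k_N+O(N\omega),\qquad \Gamma(s_N)-\Gamma(s_0)=N\rho_*-k_N .
$$
Both left sides are bounded in $N$. Subtracting, dividing by $N$ and letting $N\to\infty$ gives $|\rho_*-\rho|\le C\omega$.

*The depths.* By (5) we may assume $|\rho-p/q|\le C\omega$. For $x\in V$, let $x_j\in V$ be congruent to $x+jp/q$ modulo 1. Then $x_{j+1}=x_j+p/q-\iota_j$ with $\iota_j\in\{0,1\}$, and $\sum_{j<q}\iota_j=p$.

Put $s_0=x$ and $s_{j+1}=B^{-\iota_j}\{A(s_j)\}$. By induction, $|s_j-x_j|\le Cj\omega\le\kappa/4$ for $j\le q$, so every step is defined. By (A.2) and (A.4),
$$
s_{j+1}-x_{j+1}=s_j-x_j+\rho-p/q+\tilde v(x_j)+O(q\xi).
$$
Modulo 1, the points $x_0,\dots,x_{q-1}$ are the points $x+j/q$. Summing over $j$ gives
$$
s_q-x=q\{W_{p/q}e(x)+O(q\xi)\}.
$$
By (A.5), $\Gamma(s_q)-\Gamma(x)=q\rho_*-p$. So the sign of $s_q-x$ does not depend on $x$. Therefore $W_{p/q}e\ge-Cq\xi$ everywhere, or $W_{p/q}e\le Cq\xi$ everywhere. ∎

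### A.3. Proof of Theorem 2(ii)

We need a bound on the width of a locking interval. Estimates of this type are familiar in circle dynamics, and we include a short proof.

**Lemma 1.** *Let $\varphi$ be a $C^2$ circle map with $\varphi'\ge1/2$. If $\lambda>0$ and both $\varphi-\lambda$ and $\varphi+\lambda$ have rotation number $p/q$, then $\lambda\le\|\varphi''\|_\infty/q^2$.*

*Proof.* List a periodic orbit of $\varphi-\lambda$, together with its integer translates, as an increasing sequence $(x_i)_{i\in\mathbb Z}$. Then $x_{i+q}=x_i+1$ and $\varphi(x_i)-\lambda=x_{i+p}$.

Let $(y_j)$ be an orbit of $\varphi+\lambda$ with $y_q=y_0+p$, and define $i_j$ by $y_j\in[x_{i_j},x_{i_j+1})$. Monotonicity gives $i_{j+1}\ge i_j+p$, while $i_q=i_0+pq$. Hence $i_{j+1}=i_j+p$ at every step. The $q$ intervals visited are distinct modulo 1, so their lengths $\ell_j$ sum to 1.

Put $\theta_j=(y_j-x_{i_j})/\ell_j\in[0,1)$. By the mean value theorem, for some $z,z'$ in the $j$th interval,
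$$
\theta_{j+1}=\theta_j\frac{\varphi'(z)}{\varphi'(z')}+\frac{2\lambda}{\ell_{j+1}}\ge\theta_j-2\|\varphi''\|_\infty\ell_j+\frac{2\lambda}{\ell_{j+1}} .
$$
Sum over one period, and use $\theta_q=\theta_0$ and $\sum_j1/\ell_j\ge q^2$. ∎

*Leaving the locking interval.* Let $\varphi_\lambda(t)=t+\rho+\tilde v(t)+\lambda$, and let $\lambda_0$ be the infimum of $|\lambda|$ over those $\lambda$ for which $\operatorname{rot}(\varphi_\lambda)$ is irrational.

Suppose that $\lambda_0>0$. By continuity, $\operatorname{rot}(\varphi_\lambda)$ is a constant $p/q$ on $[-\lambda_0,\lambda_0]$. Then $|\rho\pm\lambda_0-p/q|\le\|\tilde v\|_\infty$, so $\lambda_0$ and $|\rho-p/q|$ are at most $C\omega$.

If $q>Q$, Lemma 1 and (A.2) give $\lambda_0\le CQ^{-2}\omega^{1-2/r}$.

If $q\le Q$, take periodic points $x_\pm$ of $\varphi_{\pm\lambda_0}$. For $j\le q$, their $j$th iterates lie within $Cq\omega$ of $x_\pm+jp/q$. Summing the increments over one period gives
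$$
W_{p/q}e(x_\pm)\pm\lambda_0=O(q\xi),
$$
and hence $\lambda_0\le D_{p/q}+CQ\xi$.

In all cases we can choose $\lambda=O(\omega)$ such that $\operatorname{rot}(\varphi_\lambda)$ is irrational and
$$
|\lambda|\le\max_{q\le Q}D_{p/q}+CQ\xi+CQ^{-2}\omega^{1-2/r}.
$$

*A removable approximation.* Extend $a$ to $\mathbb R$ by higher-order reflection and a cutoff. This preserves its $C^r$ bound and (A.2), up to constants. Put $H(y)=y+a(y)$. With $t=m(u)$ and $s=t+e_0(t)-a(t)$, define
$$
\nu_0(u)=h\{H(s)\},\qquad \nu_1(u)=h[H\{\varphi_\lambda(s)\}],\qquad \nu_2(u)=h\{H(s+1)\}.
$$
Denjoy's theorem gives a conjugacy $\Gamma$ for $\varphi_\lambda$, and the link $\Gamma\circ H^{-1}\circ h^{-1}$ makes $\nu$ additive. By (4) and (A.2),
$$
\begin{aligned}
H(s)&=t+e_0(t)+O(\xi),\\
H(s+1)&=t+1+e_2(t)+O(\xi),\\
H\{\varphi_\lambda(s)\}&=t+\rho+e_1(t)+\tilde v(t)-v(t)+\lambda+O(\xi).
\end{aligned}
$$
With (A.3), this yields $\|\nu-\mu\|_2\le C(\|Se\|_2+|\lambda|+\xi)$.

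It remains to check that $\nu\in\mathcal F(L_0)$. Since $\mu\in\mathcal F(L)$, the norm $\|\nu\|_{C^r}$ is bounded in terms of $(r,\Lambda,L)$ alone. For small $\omega$ we have $\nu_k'\ge\kappa^2/8$. The separation and overlap inequalities follow from $\|\nu-\bar\mu\|_\infty\le C\omega$ and $\bar\mu\in\mathcal F(L/2)$. So $\nu\in\mathcal H_0$ once $L_0$ is large enough in terms of $(r,\Lambda,L)$. ∎

### A.4. Proof of Theorem 3

Every fit uses $J\le n^{1/2}$ cells. By (C1), the expected Gram matrix of the rescaled monomials in each cell and genotype has eigenvalues of order $n/J$. By Bernstein's inequality, with probability $1-o(1)$ the same holds for all the empirical Gram matrices, and every cell contains at most $Cn/J$ observations. Condition on such a design.

Each fit is then linear in the responses and reproduces polynomials. Its weights satisfy
$$
|w_{ki}(t)|\le C(J/n)\,\mathbf 1\{G_i=k,\ t_i\text{ lies in the cell of }t\},\qquad \sum_i|w_{ki}(t)|\le C .
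$$
If the conditional mean is within $C\varepsilon_n$ of a function with bounded $C^r$ norm, the bias is at most $C(J^{-r}+\varepsilon_n)$ uniformly. This applies to $Y$. It also applies to $Y^*$, whose conditional mean is $e_G(t)+O(\bar\omega_n^2+\varepsilon_n)$, since $\bar\omega_n^2\le\varepsilon_n$.

We use one consequence of Bernstein's inequality. Suppose that a weighted sum of the errors has absolute weights at most $Cs^2$ and total absolute weight at most $C$, where $s^2\log n\le1$. Then it is at most $Cs\sqrt{\log n}$ in absolute value, with probability $1-O(n^{-4})$.

*The pilot.* In each cell the stochastic error is a polynomial of bounded degree, so its supremum is controlled by its values at a bounded number of points. Taking $s^2=J/n$ and a union bound gives (i).

*The statistic $T_n$.* Write $\hat e^{(l)}=e+b^{(l)}+Z^{(l)}$ for $l=2,3$. Here $\|b^{(l)}\|_\infty\le C\varepsilon_n$, and $Z^{(2)},Z^{(3)}$ are centered and independent. The weight bounds and the Cauchy–Schwarz inequality give
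$$
E\langle Z^{(l)},f\rangle^2\le C\|f\|_2^2/n,\qquad E\|Z^{(l)}\|_2^2\le CJ/n .
$$
Since $S$ is bounded on $L_2$, the terms of $T_n$ that are linear in the $Z^{(l)}$ have variance at most $C(\|Se\|_2+\varepsilon_n)^2/n$. The bilinear term has variance at most $CJ/n^2\le C\varepsilon_n^4$. The remaining term is within $C\varepsilon_n(\|Se\|_2+\varepsilon_n)$ of $\|Se\|_2^2$. Chebyshev's inequality and $n^{-1/2}\le\varepsilon_n$ give the first bound in (ii), with probability at least $1-\alpha/4$.

*The depths.* Apart from its constant term, $W_{p/q}e(t)$ is a combination of at most $Cq$ values of the $e_k$ at points of $t+\{0,\rho\}+q^{-1}\mathbb Z$. Each point has total coefficient $O(1/q)$, and a cell contains $O(1+q/J_q)$ such points. The weights of the observations in $W_{p/q}\hat e_{(q)}(t)$ therefore satisfy the conditions above with $s^2=(1+J_q/q)/n$. Moreover,
$$
s^2\log n\le C\{n^{-1}\log n+\delta_n(q)^2\}\le C\{\varepsilon_n+\delta_n(q)\}^2 .
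$$
The bias is also at most $C\{\varepsilon_n+\delta_n(q)\}$. Take a union bound over the $n$ grid points and the at most $Q_n^2\le n$ fractions. Restricting $W_{p/q}e$ to the grid changes its depth by $O(1/n)$, and the depth is 1-Lipschitz in the supremum norm. This proves the second bound. ∎

### A.5. Proof of Theorem 4

The base depends only on the first part of the sample, so Theorem 3(ii) applies conditionally on that part. We work on the event, of probability at least $1-\alpha$, on which the conclusions of Theorem 3 hold. If Step 3 is reached, then $\|\mu-\bar\mu\|_\infty\le2\bar\omega_n+(C_1+1)\eta_n\le3\bar\omega_n$, as Theorem 3(ii) requires.

(i) Let $\mu\in\mathcal H_0$. Step 1 does not reject. If Step 3 is reached, Theorem 2(i) and (6) give $\|Se\|_2\le C\varepsilon_n$ and $D_{p/q}\le C\varepsilon_n$ for $q\le Q_n$. So Step 3 does not reject when $C_2$ and $C_3$ are large enough.

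(ii) If $d(\mu)>2C_1\eta_n$, Step 1 rejects.

(iii) Suppose that the test accepts. Since $\Delta\le\omega+C_1\eta_n\le2\bar\omega_n$, it does so at Step 3. The base is within $C\omega$ of both $\mu$ and $\mu^0$. By Theorem 2(i) applied to $\mu^0$, the ratio of the base is within $C\omega$ of $\rho$. By (5) and (A.2), $D_{p/q}>0$ then implies $|\rho-p/q|\le C\omega$, and so $q\ge q(\rho,C\omega)$.

Acceptance and Theorem 3(ii) now give
$$
\|Se\|_2\le C\varepsilon_n,\qquad \max_{q\le Q_n}D_{p/q}\le C\big[\varepsilon_n+\delta_n\{q(\rho,C\omega)\}\big].
$$
Apply Theorem 2(ii) with radius $3\bar\omega_n$ and $Q=Q_n$. By (6), $d(\mu)\le C[\varepsilon_n+\delta_n\{q(\rho,C\omega)\}]$. Taking a larger constant in the statement completes the proof. ∎

### A.6. Proof of Theorem 5

The upper bound is Theorem 4. For the lower bound, take $\mu^0$ as the base. The triple $\mu[f]$ has $e=(0,f,0)$, $a=0$ and $v=f$. Fix a smooth, nonzero $\psi$ supported in $(0,1)$ with $0\le\psi\le1$. The constant $c_*>0$ will be chosen small. We begin with two observations.

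*Distances.* Suppose that $\mu\in\mathcal F(L)$, $\nu\in\mathcal H_0$ and $\|\nu-\mu\|_2\le x$. By (A.1) and the definition of $e$,
$$
\|\nu-\mu^0\|_\infty\le\omega_*:=\|\mu-\mu^0\|_\infty+Cx^{2r/(2r+1)},\qquad \|e(\nu)-e(\mu)\|_2\le C\|\nu-\mu\|_2 . \tag{A.6}
$$
So Theorem 2(i) applies to $\nu$ with radius $\omega_*$, and the contrasts of $\nu$ and $\mu$ differ in $L_2$ by at most $C\|\nu-\mu\|_2$.

*Likelihoods.* The middle curves below have the form $h\{m+\rho'+f(m)+\lambda\}$, with $\rho'$ fixed, $\|f\|_\infty\le\eta_n$ and $0\le\lambda\le1/n$. Replace such a curve by $h(m+\rho')+h'(m+\rho')f(m)$. The Kullback–Leibler divergence between the two laws of the sample is $O(n\eta_n^4+1/n)=o(1)$. We may therefore compute total variation distances with the linearized means.

Given the design, consider a block of observations with means $\nu_i+\theta s_i$, and let $V_i$ be their variances at $\theta=0$. Let $\mathcal L_\theta$ be the likelihood ratio against $\theta=0$, and put $\mathcal I=\sum_is_i^2/V_i$. Then $E_0\mathcal L_\theta\mathcal L_{\theta'}$ equals $\exp(\theta\theta'\mathcal I)$ in the normal and Poisson cases, and $\prod_i(1+\theta\theta's_i^2/V_i)$ in the Bernoulli case. In each case,
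$$
E_0\mathcal L_\theta\mathcal L_{\theta'}=\sum_{k\ge0}\gamma_k(\theta\theta')^k,\qquad 0\le\gamma_k\le\mathcal I^k/k! . \tag{A.7}
$$
Both constructions have $N\le n^{1/2}$ random blocks, each of probability at most $C/N$. With probability $1-o(1)$, every block contains at most $Cn/N$ observations. We condition on such a design.

**The first term.** Let $N=\lceil\varepsilon_n^{-1/r}\rceil$ and
$$
f_\theta(t)=c_*\varepsilon_n\sum_{j=0}^{N-1}\theta_j\,\psi(Nt/\kappa-j),
$$
with independent uniform signs $\theta_j$. For small $c_*$, the triple $\mu[f_\theta]$ lies in $\mathcal F(L)$ and within $\omega$ of $\mu^0$. On $[0,\kappa]$ we have $Se=-f_\theta$, so $\|Se\|_2\ge cc_*\varepsilon_n$.

Apply (A.6) with $x=\varepsilon_n$. Any $\nu\in\mathcal H_0$ within $x$ of $\mu[f_\theta]$ has $\|Se(\nu)\|_\infty\le C\varepsilon_n^{2(2r-1)/(2r+1)}=o(\varepsilon_n)$. Hence $d(\mu[f_\theta])\ge cc_*\varepsilon_n$.

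Each block has $\mathcal I_j\le Cc_*^2\varepsilon_n^2n/N$. By (A.7), the chi-square divergence of the mixture from $\mu^0$ is at most
$$
\prod_j\cosh\mathcal I_j-1\le\exp(Cc_*^4\varepsilon_n^4n^2/N)-1\le\exp(Cc_*^4)-1 .
$$
For small $c_*$, the two error probabilities of any test sum to more than $2\alpha$. This proves the bound $c\varepsilon_n$, using the level only at $\mu^0$.

**The second term.** Let $p/q$ attain $q=q(\rho,c_*\omega)$. Write $\delta=\delta_n(q)$ and $x=\delta/\log^2n$. We may assume $x\ge\varepsilon_n$, since otherwise the first term suffices. Then
$$
q\le n^{1/(4r+1)}=o(Q_n),\qquad x\le(nq)^{-r/(2r+1)}\le q^{-2r}, \tag{A.8}
$$
and $N=\lceil\delta^{-1/r}/q\rceil\ge n^{1/(4r+1)}/\log n$ tends to infinity.

*Two priors.* Let $k_n=\lceil\log n\rceil$ and $b=k_n^{-2}$. Interpolate at the $k_n+1$ extremal points of the Chebyshev polynomial of degree $k_n$ on $[0,1]$. This gives a signed measure $\sigma$ on those points with $\int P\,d\sigma=P(-b)$ for every polynomial $P$ of degree at most $k_n$. Its weights alternate in sign, so its total variation is the absolute value of the Chebyshev polynomial at $-b$, namely
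$$
\cosh\{k_n\operatorname{arcosh}(1+2b)\}\le\cosh2<4 .
$$
Write $\sigma=\sigma_+-\sigma_-$. Since $\sigma$ has total mass 1, the mass $s$ of $\sigma_+$ is at most $5/2$. Let $\pi_0=\sigma_+/s$, and let $\pi_1$ be $\sigma_-/s$ plus an atom of mass $1/s$ at $-b$.

These finitely supported probability measures share their first $k_n$ moments. The first is supported in $[0,1]$, and the second gives mass at least $2/5$ to $-b$.

*The curves.* Let $(\theta_j)_{j\in\mathbb Z}$ have period $2N$, with $\theta_j=1$ for odd $j$. Draw the $N$ even coordinates independently from $\pi_0$, or independently from $\pi_1$. Put
$$
f_\theta(t)=c_*\delta\sum_{j\in\mathbb Z}\theta_j\,\psi(2Nqt-j),\qquad \mu^\theta=\mu[p/q-\rho+f_\theta].
$$
The function $f_\theta$ has period $1/q$ and $\|f_\theta\|_{C^r}\le Cc_*$. For small $c_*$, the triple $\mu^\theta$ lies in $\mathcal F(L)$ and within $\omega$ of $\mu^0$. Its locking contrast is $W_{p/q}e=f_\theta$.

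*Under $\pi_0$ the curves are almost removable.* Here $f_\theta\ge0$ and $f_\theta(0)=0$. The circle map $t+p/q+f_\theta(t)+\lambda$ therefore has rotation number $p/q$ at $\lambda=0$, and at least $p/q+\lambda$ for $\lambda>0$. By continuity, its rotation number is irrational for some $\lambda_\theta\in(0,1/n)$. By Denjoy's theorem,
$$
\mu[p/q-\rho+f_\theta+\lambda_\theta]\in\mathcal H_0 .
$$
These triples form the null mixture.

*Under $\pi_1$ the curves are far from removable.* With probability $1-o(1)$, at least $N/3$ of the even coordinates equal $-b$. Both the positive and the negative part of $f_\theta$ then have norm at least $cc_*x$ in $L_2[0,1]$.

Let $\nu\in\mathcal H_0$ be within $x$ of $\mu^\theta$. By (6), (A.6) and (A.8), we have $q\omega_*\to0$ and
$$
q\,\omega_*^{2-1/r}\le Cq\,\bar\omega_n^{2-1/r}+Cx^{\frac{2(2r-1)}{2r+1}-\frac1{2r}}=o(x).
$$
The last exponent exceeds 1 because $4r^2-8r-1>0$. By Theorem 2(i), $W_{p/q}e(\nu)$ is at least $-o(x)$ everywhere, or at most $o(x)$ everywhere. Hence
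$$
cc_*x-o(x)\le\|W_{p/q}e(\nu)-f_\theta\|_2\le C\|\nu-\mu^\theta\|_2 ,
$$
and so $d(\mu^\theta)\ge cc_*x$.

*The mixtures cannot be distinguished.* Let block $j$ consist of the observations whose mean involves the even coordinate $\theta_j$. For small $c_*$,
$$
\mathcal I_j\le Cc_*^2\delta^2n/N\le Cc_*^2\,\delta^{2+1/r}nq=Cc_*^2\log n\le e^{-5}k_n .
$$
By (A.7) and the matching of moments,
$$
E_0\Big\{\int\mathcal L_\theta\,d(\pi_0-\pi_1)(\theta)\Big\}^2\le4\sum_{k>k_n}\Big(\frac{e\,\mathcal I_j}k\Big)^k\le4\sum_{k>k_n}e^{-4k}\le n^{-4}.
$$
The blocks are independent under each linearized mixture, so the total variation distance between the mixtures is at most $Nn^{-2}+o(1)=o(1)$. The two error probabilities of any test therefore sum to at least $1-o(1)$.

All the $o(\cdot)$ terms are uniform in $\mu^0$ and $\omega$. This proves $R_n(\mu^0,\omega)\ge cx$. ∎

### A.7. Proof of Corollary 1

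For irrational $\rho$ and $s>\tau$, the definition of $\tau$ gives $q(\rho,x)\gtrsim x^{-1/s}$.

(i) We have $\bar\omega_n=n^{-s_r/(4r+1)}$, where $s_r=6r^2/(5r-4)>4$. Taking $4<s<s_r$ gives $q(\rho,C\omega_n)\gg n^{1/(4r+1)}\log n$. Hence $\delta_n\{q(\rho,C\omega_n)\}=o(\varepsilon_n)$, and Theorem 5 applies.

(ii) For rational $\rho$, $q(\rho,c\omega_n)$ is bounded, and Theorem 5 gives the local bounds. The global upper bound is Theorem 4(ii). The global lower bound follows from the local one after replacing the ratio of $\mu^0$ by $1/2$.

(iii) Let $0<s<\tau$ and $\gamma'>\gamma$. There are infinitely many fractions with $|\rho-p/q|<q^{-s}$. For each of them put $n=\lfloor q^{s/\gamma'}\rfloor$. Eventually $c\omega_n\ge n^{-\gamma'}\ge q^{-s}$, so $q(\rho,c\omega_n)\le q\lesssim n^{\gamma'/s}$. Together with the lower bound on $q(\rho,x)$ above, this shows that for every fixed $c>0$,
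$$
\liminf_{n\to\infty}\frac{\log q(\rho,c\omega_n)}{\log n}=\frac\gamma\tau .
$$
Substituting into Theorem 5 gives the claim. ∎
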